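\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem}
\usepackage[square]{natbib}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\cH}{\mathcal{H}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\bigO}{\mathcal{O}}
\newcommand{\hstar}{h^\star}
\newcommand{\xq}{x^{\mathrm{q}}}
\newcommand{\xc}{x^{\mathrm{c}}}
\newcommand{\TD}{\mathtt{OPT}^{\mathtt{T}}}
\newcommand{\TDAL}{\mathtt{OPT}^{\mathtt{T+AL}}}

\title{Tight Bounds for Teaching an Active Learner\\ with Contrastive Examples}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study a teacher who answers each query of an active learner and adds one contrastive example, chosen from a set that depends on the query. Wang, Singla and Chen bounded the cost of the greedy teacher by $\bigO(\alpha\rho^{-1}\log^2|\cH|)$ times the teaching complexity $d$ of the target. Here $\cH$ is the hypothesis class, $\alpha$ measures the strictness of the constraint, and $\rho\le1$ is a submodularity ratio. We determine the worst case. If the learner's queries have utility within a factor $\beta\in[1,\infty]$ of the best, the worst-case number of rounds is $(1+o(1))\Lambda\ln(|\cH|/\Lambda)$ as $d$ and $|\cH|/\Lambda$ grow, where $\Lambda=\max\{\alpha,\kappa d\}$ and $\kappa=\min\{\beta,\alpha/(1+1/\beta)\}$. Thus $\rho$ and one logarithm can be dropped for every learner, and for generalized binary search (GBS) the product $\alpha d$ can be replaced by $\max\{\alpha,d\}$, with no assumption on $\cH$. We then compare with the best teacher that obeys the same constraint. For fixed $\alpha$ and $\beta$, the best ratio attainable in polynomial time is $(2\kappa\pm\varepsilon)\ln|\cH|$ unless $\mathrm{P}=\mathrm{NP}$. For unbounded $\alpha$, the ratio $|\cH|^{1-\varepsilon}$ is NP-hard to attain even for GBS.
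\end{abstract}

\section{Introduction}

An active learner decides which instances are labeled, whereas in machine teaching that decision belongs to a teacher who knows the target \citep{goldman}. \citet{wang} introduced a protocol in which both parties choose. In each round the learner requests a label, and the teacher returns it together with a \emph{contrastive example}. The example must be related to the query, for instance by being close to it and having the other label. It also influences the next query, and with it the teacher's next set of options.

The natural teacher is greedy: it gives the admissible example that eliminates the most hypotheses. Suppose the constraint reduces the progress of a round by at most a factor $\alpha$. The main theorem of \citet[Theorem~1]{wang} bounds the sample complexity of this teacher by
\begin{equation}\label{eq:old}
\left(\frac{\alpha\cdot\bigO\big(\log|\cH|\cdot\log(|\cH|/\gamma)\big)}{\rho\gamma\log(\gamma/(\gamma-1))}
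+\frac{\alpha\cdot\bigO\big(\log(|\cH|/\gamma)\big)}{\rho\gamma}\right)\cdot\TDAL .
\end{equation}
Here $\TDAL$ is the cost of an optimal unconstrained teacher, and $\rho\le1$ and $\gamma\ge1$ are a submodularity ratio and a backward curvature that depend on the learner. Consider also a generalized binary search (GBS) learner on a $k$-neighborly problem with coherence $c^\star$. For this case their Theorem~3 gives
\begin{equation}\label{eq:oldgbs}
\frac{\alpha}{\epsilon}\cdot\bigO(\log^2|\cH|)\cdot\TDAL,
\qquad \epsilon=\min\left\{\frac{1-c^\star}{1+c^\star},\frac{c^\star}{k-c^\star}\right\}.
\end{equation}
To our knowledge these are still the best guarantees stated for the protocol. They do not tell us which factors are necessary, how much the teacher gains from a competent learner, or whether another efficient teacher can do better. We answer these three questions. Our contributions are as follows.

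\begin{enumerate}[label=\Roman*.,leftmargin=*]
\item We prove a bound with a single logarithm and without $\rho$ or $\gamma$, valid for every learner. It improves as the learner becomes more greedy, and a lower bound matches it asymptotically, including the leading constant (Theorems~\ref{thm:upper} and~\ref{thm:lower}).
\item For fixed $\alpha$, we find the polynomial-time approximation threshold relative to the optimal \emph{constrained} teacher. The greedy teacher, preceded by a search of constant depth, attains it (Theorem~\ref{thm:threshold}).
\item For GBS, we show that the constraint has only an additive cost: $\bigO((\alpha+\TDAL)\log|\cH|)$ examples suffice on every hypothesis class. Neighborliness, which \eqref{eq:oldgbs} requires, is only needed for a further improvement (Theorem~\ref{thm:gbs}).
\item When $\alpha$ is unbounded, we show that teaching GBS is NP-hard to approximate within $|\cH|^{1-\varepsilon}$. We also show that a greedy teacher can slow GBS down by a factor $\Omega(|\cH|)$ (Theorem~\ref{thm:hard} and Remark~\ref{rmk:hurt}).
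\end{enumerate}

\subsection{Related Work}

\paragraph{Teaching and learning with contrastive examples}
The protocol, the greedy teacher and the parameter $\alpha$ are those of \citet{wang}, who also used $\beta$-greedy learners in their experiments. \citet{peltola} teach sequential learners by altering the answers to their queries. More recently, \citet{mansouri} studied learners that know the rule by which contrastive examples are selected and draw inferences from it, and \citet{ravari} studied perturbed contrastive examples for half-spaces. The last two papers design the learner. Here the learner is fixed, all labels are correct, and the teacher is designed.

\paragraph{Generalized binary search}
Guarantees for GBS without a teacher are either averaged over targets \citep{dasgupta} or rest on properties of the whole class, such as neighborliness and coherence \citep{nowak,mussmann}. The classical link between teaching and balanced queries uses the \emph{extended} teaching dimension, through a set of instances that specifies the majority vote \citep{hegedus}. Our one-round estimate is in the same spirit, but it uses only a teaching set for the target. Such a set can be far smaller: for the class of singletons it has size $1$, while the extended teaching dimension is $|\cH|-1$.

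\paragraph{Greedy covering and its limits}
The logarithmic guarantee for greedy set cover, the charging argument behind it, and bad examples with geometrically shrinking sets are classical \citep{johnson,lovasz,chvatal}. It is also standard that an $\alpha$-approximate greedy step loses a factor $\alpha$; see, e.g., \citet{golovin}. We use all of these ideas. In particular, the learner-independent part of Theorem~\ref{thm:upper} is the standard argument, applied to a teaching set instead of an optimal teaching sequence. What that argument does not give is the dependence on the learner. Set cover is hard to approximate within $(1-\varepsilon)\ln n$ \citep{feige,dinur}. Our threshold has a constant that depends on $\alpha$ and $\beta$, and the reduction needs only the NP-hardness of independent set, since the learner amplifies the gap.

\section{Teaching under Query Constraints: Problem Formulation}

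Let $\cX$ be a finite set of instances, and let $\cH$ be a set of distinct classifiers $h:\cX\to\{-1,+1\}$ that contains the target $\hstar$. We write $N=|\cH|-1\ge1$ for the number of wrong hypotheses and $[n]=\{1,\dots,n\}$. An instance $x$ \emph{covers} the set $S(x)=\{h\in\cH:h(x)\ne\hstar(x)\}$.

\subsection{The Interaction Protocol}

A constraint function $\xi$ assigns a nonempty set $\xi(x)\subseteq\cX$ to each instance. The version space starts as $H_0=\cH$. While $H_{t-1}\ne\{\hstar\}$, round $t$ has three steps.
\begin{enumerate}
\item The learner chooses a query $\xq_t$ as a function of the history.
\item The teacher chooses $\xc_t\in\xi(\xq_t)$ and reveals $\hstar(\xq_t)$ and $\hstar(\xc_t)$.
\item The version space becomes $H_t=H_{t-1}\setminus\big(S(\xq_t)\cup S(\xc_t)\big)$.
\end{enumerate}
A \emph{problem} consists of $\cX$, $\cH$, $\hstar$, $\xi$ and the learner.

\subsection{The Teacher's Objective}

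As in the theorems of \citet{wang}, every example has unit cost. A run with $T$ rounds therefore has sample complexity $2T$, and the teacher seeks to minimize $T$. We denote the minimum by $T^\xi$. In computational statements, $\cH$ is given as a label matrix, $\xi$ is given by lists, and the teacher can simulate the learner.

\section{The Greedy Teacher and Its Analysis: A Tight Complexity Bound}

This section introduces the benchmarks and the greedy teacher, and then states our general bounds.\footnote{The proofs of all theorems are in the Appendix.}

\subsection{Optimal Teachers as Benchmarks}

A \emph{teaching set} is a set of instances that together cover $\cH\setminus\{\hstar\}$. Let $\TD$ be the least size of a teaching set. Let $\TDAL$ be the optimal sample complexity when every $\xi(x)$ is replaced by $\cX$. The examples of a completed run form a teaching set, and an unconstrained teacher can present a teaching set one example per round. Hence, as in \citet[Lemma~1]{wang},
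\begin{equation}\label{eq:bench}
\TD\le\TDAL\le2\,\TD,\qquad\text{and}\qquad \TD\le 2T^\xi .
\end{equation}

\subsection{Greedy Teachers and Greedy Learners}

The gain of an example $x$ in round $t$ is $\Delta_t(x)=|H_{t-1}\cap(S(\xq_t)\cup S(x))|$. The \emph{greedy teacher} picks any maximizer of $\Delta_t$ in $\xi(\xq_t)$.

\begin{definition}[\textbf{$\alpha$-bounded problem}]
For $\alpha\in[1,\infty)$, a problem is $\alpha$-bounded if, in every round of every run of the greedy teacher,
\[
\max_{x\in\cX}\Delta_t(x)\le\alpha\max_{x\in\xi(\xq_t)}\Delta_t(x).
\]
\end{definition}

This is the parameter $\alpha$ of \eqref{eq:old}. For a version space $H$ of size $v$, the \emph{count} of an instance $x$ is $s(x)=|S(x)\cap H|$. Its \emph{balance} is $b(x)=\min\{s(x),v-s(x)\}$, and its \emph{utility} is
\[
u(x)=\tfrac2v\, s(x)\big(v-s(x)\big)=\tfrac2v\, b(x)\big(v-b(x)\big).
\]

\begin{definition}[\textbf{$\beta$-greedy learner}]
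For $\beta\in[1,\infty]$, a learner is $\beta$-greedy if each of its queries satisfies $u(\xq)\ge\frac1\beta\max_{x\in\cX}u(x)$, where $1/\infty=0$.
\end{definition}

Every learner is $\infty$-greedy. The case $\beta=1$ is GBS, which equivalently maximizes the balance. A \emph{weighted GBS} learner maximizes $\phi(x)b(x)$ for fixed weights $\phi(x)\in[1,\beta]$. It is $\beta$-greedy, because its query has balance between $b^\star/\beta$ and $b^\star=\max_x b(x)$.

\subsection{Matching Upper and Lower Bounds}

For an integer $d\ge1$, define
\begin{equation}\label{eq:params}
\kappa=\min\left\{\beta,\frac{\alpha}{1+1/\beta}\right\},\qquad
\Lambda=\max\{\alpha,\kappa d\},\qquad
\Lambda^+=\min\left\{\alpha d,\frac{d}{d-1}\Lambda\right\},
\end{equation}
with $\Lambda^+=\alpha$ when $d=1$. Then $\frac12\le\kappa\le\min\{\alpha,\beta\}$ and $\Lambda\le\Lambda^+\le2\Lambda$. We also use the function
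\[
\Phi(K,n)=\int_0^n\min\{1,K/y\}\,\mathrm{d}y=
\begin{cases} n,& n\le K,\\ K\big(1+\ln(n/K)\big),& n>K,\end{cases}
\]
which is nondecreasing in both arguments. Our main upper bound is the following.

\begin{theorem}\label{thm:upper}
On an $\alpha$-bounded problem with a $\beta$-greedy learner and $\TD\le d$, the greedy teacher uses at most $\Phi(\Lambda^+,N)$ rounds. In particular, its sample complexity is at most
\[
2\alpha\,(1+\ln|\cH|)\cdot\TDAL
\]
for every learner, and it is at most
\[
4\,(1+\ln|\cH|)\cdot\max\big\{\alpha,\ \beta\cdot\TDAL\big\}
\]
for a $\beta$-greedy learner.
\end{theorem}

To compare with \eqref{eq:old}, read $\bigO(\log y)$ there as a multiple of $1+\log y$. Then \eqref{eq:old} is always at least of order $\alpha\rho^{-1}\log|\cH|\cdot\TDAL$, and it is of order $\alpha\rho^{-1}\log^2|\cH|\cdot\TDAL$ when $2\le\gamma\le\sqrt{|\cH|}$. The first bound of Theorem~\ref{thm:upper} thus gives, for every learner, what \eqref{eq:old} gives in its best case $\rho=\gamma=1$. The second goes beyond that case, since $\alpha$ no longer multiplies $\TDAL$.

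The reason is a dichotomy. Some instance covers at least a $1/d$ fraction of the remaining wrong hypotheses. If it covers nearly all of them, the round eliminates nearly a $1/\alpha$ fraction, and $d$ plays no role. Otherwise it is a reasonably balanced query. The learner then makes progress by itself, and $\alpha$ plays no role.

\begin{remark}\label{rmk:path}
The proof treats each round separately, so it also applies to each run of a randomized learner that satisfies the two definitions. Moreover, if $\alpha_t<\infty$ is the ratio of the unconstrained to the constrained gain in round $t$, then $T\le\bar\alpha d(1+\ln N)$, where $\bar\alpha$ is the harmonic mean of $\alpha_1,\dots,\alpha_T$.
\end{remark}

The next theorem shows that $\Lambda$ is the correct quantity for all values of the parameters.

\begin{theorem}\label{thm:lower}
Let $\alpha\in[1,\infty)$, $\beta\in[1,\infty]$, and let $d,N\ge1$ be integers. There is an $\alpha$-bounded problem with a $\beta$-greedy learner, $|\cH|=N+1$ and $\TD\le d$, on which every teacher needs at least
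\[
(\Lambda-1)\ln\Big(1+\frac{N}{4\Lambda}\Big)
\]
rounds.
\end{theorem}

Theorems~\ref{thm:upper} and~\ref{thm:lower} agree up to an absolute constant whenever $\Lambda\ge2$. If $d\to\infty$ and $N/\Lambda\to\infty$, both bounds equal $(1+o(1))\Lambda\ln(N/\Lambda)$, uniformly in $\alpha$ and $\beta$. For arbitrary learners we have $\Lambda^+=\Lambda=\alpha d$, and the condition $d\to\infty$ can be weakened to $\alpha d\to\infty$.

In Theorem~\ref{thm:lower}, it is the constraint that makes teaching slow. One may still hope that a teacher who plans ahead beats the greedy teacher whenever a short admissible run exists. In the worst case, efficient planning cannot improve even the leading constant.

\begin{theorem}\label{thm:threshold}
Fix a rational $\alpha\ge1$, a rational or infinite $\beta\ge1$, and $\varepsilon\in(0,1)$. Consider $\alpha$-bounded problems with a $\beta$-greedy learner and $|\cH|\ge3$.
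\begin{enumerate}[label=(\roman*)]
\item A polynomial-time teacher uses at most $(1+\varepsilon)\,2\kappa\ln|\cH|\cdot T^\xi$ rounds.
\item It is NP-hard to approximate $T^\xi$ within a factor $(1-\varepsilon)\,2\kappa\ln|\cH|$. This holds for weighted GBS learners, and for ordinary GBS when $\beta=1$, however the learner breaks ties.
\end{enumerate}
\end{theorem}

The threshold is therefore $2\alpha\ln|\cH|$ for arbitrary learners and $\min\{\alpha,2\}\ln|\cH|$ for GBS.

\section{Teaching Generalized Binary Search}

We now take $\beta=1$, so that $\Lambda\le\max\{\alpha,d\}$. Each GBS query eliminates at least one hypothesis, so every problem is $\alpha$-bounded for some $\alpha\le N$. To compare with \eqref{eq:oldgbs}, we recall two notions of \citet{nowak}, in the form used by \citet{wang}.

\begin{definition}[\textbf{Neighborliness and coherence}]
Call two instances adjacent if at most $k$ hypotheses label them differently. The pair $(\cX,\cH)$ is $k$-neighborly if the resulting graph on $\cX$ is connected. Its coherence is $c^\star=\min_P\max_{h\in\cH}|\sum_x P(x)h(x)|$, where $P$ ranges over distributions on $\cX$.
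\end{definition}

\begin{definition}[\textbf{Label-flipping constraint}]
The constraint $\xi$ is label-flipping if every set $\xi(x)$ contains an instance $x'$ with $\hstar(x')\ne\hstar(x)$.
\end{definition}

The constraint ``similar instances with the opposite label'' is of this kind.

\begin{theorem}\label{thm:gbs}
Consider an $\alpha$-bounded problem with a GBS learner, and let $K=2\max\{\alpha,\TD\}$.
\begin{enumerate}[label=(\roman*)]
\item The greedy teacher uses at most $\Phi(K,N)\le K(1+\ln|\cH|)$ rounds.
\item Suppose that $(\cX,\cH)$ is $k$-neighborly with $1\le k\le|\cH|$. Let $\eta=1/2$ if $\xi$ is label-flipping, and $\eta=(1+c^\star)/2$ otherwise. If $\eta<1$, the number of rounds is at most
\[
\left\lceil\frac{\ln(|\cH|/k)}{\ln(1/\eta)}\right\rceil+\Phi(K,2k).
\]
\end{enumerate}
\end{theorem}

Compared with \eqref{eq:oldgbs}, part~(i) drops the structural assumptions, the factor $1/\epsilon$ and one logarithm, and it replaces a product by a maximum. In part~(ii), the term involving $\alpha$ and $\TD$ is at most $\min\{2k,K(1+\ln 2k)\}$, which does not contain $|\cH|$. The first term of~(ii) comes from the sign-change argument of \citet[Lemma~1]{nowak}. His Example~1 already observes that two known opposite labels make the coherence vanish.

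Theorem~\ref{thm:threshold} treats $\alpha$ as a constant. When $\alpha$ may grow, the additive term of Theorem~\ref{thm:gbs}(i) becomes a computational obstacle, even relative to $T^\xi$.

\begin{theorem}\label{thm:hard}
For every $\varepsilon\in(0,1/2)$, it is NP-hard to distinguish problems with $T^\xi\le|\cH|^{\varepsilon}$ from problems with $T^\xi\ge|\cH|^{1-\varepsilon}$. This holds for GBS with any tie-breaking, even if $\TD=1$ and $|\xi(x)|\le2$ for all $x$.
\end{theorem}

Since we may take $\alpha\le N$, no polynomial-time teacher achieves a ratio $\alpha^{1-\delta}\,\mathrm{polylog}|\cH|$ for a fixed $\delta>0$, unless $\mathrm{P}=\mathrm{NP}$. The same construction gives an unconditional separation.

\begin{remark}\label{rmk:hurt}
For every integer $M\ge3$ there is a problem with $|\cH|=4M+23$ on which GBS alone needs at most $9$ queries and $T^\xi\le9$, while GBS with the greedy teacher needs at least $M$ rounds.
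\end{remark}

\citet[Theorem~2 and Remark~2]{wang} obtained a ratio $\Omega(\sqrt{|\cH|})$ against the optimal teacher and, with an unconstrained teacher, a ratio $4/3$ against GBS alone. Under constraints both ratios can thus be $\Omega(|\cH|)$. This order is the largest possible, because GBS always finishes within $N$ rounds.

\section{Numerical Illustration}

Table~\ref{tab} evaluates Theorems~\ref{thm:upper} and~\ref{thm:lower} for one choice of parameters. The entries are values of the formulas and do not come from an experiment. They show that, for the same $\alpha$ and $d$, the quality of the learner changes the worst case by more than a factor of ten.

\begin{table}[h]
\centering
\begin{tabular}{lccc}
\toprule
Learner & $\Lambda$ & Lower bound & Upper bound\\
\midrule
GBS ($\beta=1$) & 20 & 180 & 247\\
$\beta=5$ & 100 & 775 & 1069\\
Arbitrary ($\beta=\infty$) & 400 & 2570 & 3529\\
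\bottomrule
\end{tabular}
\caption{Worst-case number of rounds of the greedy teacher for $N=10^6$ and $\alpha=d=20$.}\label{tab}
\end{table}

\section{Conclusion}

The worst-case cost of greedy teaching with contrastive examples is governed by the single quantity $\max\{\alpha,\kappa d\}$, and for fixed $\alpha$ and $\beta$ the same constant $\kappa$ determines what efficient teachers can guarantee. Better teaching algorithms must therefore use more information about the problem, such as the geometry of the constraint. We have not determined the leading constant for bounded $d$ and finite $\beta$, and we have not treated non-uniform costs.

\section{Social Impact}

These results are theoretical. For tutoring systems they carry a caution: by Remark~\ref{rmk:hurt}, examples that are correct and locally most informative can greatly delay a learner. A malicious teacher could cause the same delay without ever giving a false label.

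\appendix

\section{Proofs of Theorem~\ref{thm:upper} and Remark~\ref{rmk:path}}

\begin{lemma}\label{lem:round}
Under the assumptions of Theorem~\ref{thm:upper}, a round that starts with $n\ge1$ wrong hypotheses eliminates at least $n/\Lambda^+$ of them.
\end{lemma}

\begin{proof}
The version space has size $v=n+1$. Let $a=s(\xq)$ be the count of the query, and let $s=\max_x s(x)$. Let $g$ be the gain of the greedy teacher, and let $G$ be the largest gain over all of $\cX$. Then
\[
g\ge a,\qquad g\ge G/\alpha .
\]
A teaching set of at most $d$ instances covers the $n$ wrong hypotheses, and in particular the $n-a$ that survive the query. Hence
\[
G\ge s\ge \frac nd,\qquad G\ge a+\frac{n-a}{d}.
\]
It follows that $g\ge n/(\alpha d)$, which settles the case $d=1$. For $d\ge2$, put $\theta=1-1/d$. It remains to prove $g\ge\theta n/\Lambda$.

\emph{Case 1: $s>\theta n$.} Then $g\ge s/\alpha\ge\theta n/\alpha\ge\theta n/\Lambda$.

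\emph{Case 2: $s\le\theta n$.} Now $s\in[n/d,\,n-n/d]$, so $s(n-s)\ge\theta n^2/d$. We also have $an\ge a(v-a)$, because either $a=0$ or $v-a\le n$. Since the learner is $\beta$-greedy,
\[
an\ge a(v-a)\ge\frac{s(v-s)}{\beta}\ge\frac{\theta n^2}{\beta d},
\qquad\text{so}\qquad a\ge\frac{\theta n}{\beta d}.
\]
Consequently,
\[
G\ge\frac nd+\theta a\ge\frac nd\Big(1+\frac{\theta^2}{\beta}\Big)\ge\frac{\theta n}{d}\Big(1+\frac1\beta\Big),
\]
where the last step is equivalent to $(1-\theta)(1-\theta/\beta)\ge0$. Therefore
\[
g\ge\max\Big\{a,\frac G\alpha\Big\}\ge\frac{\theta n}{d}\max\Big\{\frac1\beta,\frac{1+1/\beta}{\alpha}\Big\}
=\frac{\theta n}{\kappa d}\ge\frac{\theta n}{\Lambda}.\qedhere
\]
\end{proof}

The next lemma is the usual charging argument for greedy covering.

\begin{lemma}\label{lem:charge}
Let $n_0>n_1>\dots>n_T=0$ be integers with $n_{t-1}-n_t\ge n_{t-1}/K$ for all $t$. Then $T\le\Phi(K,n_0)$.
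\end{lemma}

\begin{proof}
For $y\in(n_t,n_{t-1}]$ we have $\min\{1,K/y\}\ge1/(n_{t-1}-n_t)$. So each of these $T$ disjoint intervals contributes at least $1$ to the integral that defines $\Phi(K,n_0)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Apply the two lemmas to $n_t=|H_t|-1$ to get $T\le\Phi(\Lambda^+,N)\le\Lambda^+(1+\ln|\cH|)$. For the last two claims, take $d=\TD\le\TDAL$ and use $\Lambda^+\le\alpha d$ and $\Lambda^+\le2\max\{\alpha,\beta d\}$, respectively.
\end{proof}

\begin{proof}[Proof of Remark~\ref{rmk:path}]
The first step of Lemma~\ref{lem:round} gives $1/(\alpha_td)\le(n_{t-1}-n_t)/n_{t-1}$. The right-hand sides sum to at most $\sum_{j=1}^N1/j\le1+\ln N$, and the left-hand sides sum to $T/(\bar\alpha d)$.
\end{proof}

\section{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

\paragraph{Conventions for all constructions}
We describe a problem by a set $U$ of wrong hypotheses and the sets $S(x)\subseteq U$. It is realized by $\hstar\equiv+1$ and, for $i\in U$, the classifier that is $-1$ exactly on those $x$ with $i\in S(x)$. For each $i\in U$ we always include a \emph{private} instance covering $\{i\}$, which makes the classifiers distinct. We also include an instance $o$ with $S(o)=\emptyset$. Unless stated otherwise, $\xi(x)=\{o\}$. Intervals consist of integers.

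\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Let $U=[N]$. In both constructions below, every $\xi(x)$ is a singleton, so there is only one teacher. The wrong hypotheses left after round $t$ will be $[n_t]$, where $n_0=N$ and $n_t=n_{t-1}-g_t$ until $n_T=0$. We will have
\begin{equation}\label{eq:slow}
1\le g_t\le n_{t-1}/\Lambda+4 .
\end{equation}
This suffices. Indeed, \eqref{eq:slow} gives $n_t+4\Lambda\ge(1-1/\Lambda)(n_{t-1}+4\Lambda)$, and hence $4\Lambda\ge(1-1/\Lambda)^T(N+4\Lambda)$. For $\Lambda>1$ the theorem follows from $-\ln(1-1/\Lambda)\le1/(\Lambda-1)$. For $\Lambda=1$ the claimed bound is zero.

\medskip\noindent\textbf{The case $\Lambda=\alpha$.}
Let $g_t=\lceil n_{t-1}/\alpha\rceil$, which satisfies \eqref{eq:slow}. Include instances $x_t$ with $S(x_t)=(n_t,n_{t-1}]$, and an instance $z$ with $S(z)=U$. Then $\TD=1$.

Suppose that $[n_{t-1}]$ remains. The balance of $x_t$ is $\min\{g_t,n_t+1\}\ge1$. A later instance $x_{t'}$ has count at most $\min\{g_t,n_t\}$, and all other instances have balance at most $1$. So a GBS learner that breaks ties in the order $x_1,x_2,\dots$ asks $x_t$. This learner is $\beta$-greedy for every $\beta$. The gain is $g_t$, and no gain exceeds $n_{t-1}\le\alpha g_t$, so the problem is $\alpha$-bounded.

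\medskip\noindent\textbf{The case $\Lambda=\kappa d>\alpha$.}
Here $d\ge2$, because $\kappa\le\alpha$. Define
\[
s_t=\Big\lceil\frac{n_{t-1}}{d}\Big\rceil,\qquad
a_t=\max\Big\{1,\Big\lceil\frac{s_t}{\beta}\Big\rceil\Big\},\qquad
g_t=\min\Big\{n_{t-1},\ \max\Big\{a_t,\Big\lceil\frac{a_t+s_t}{\alpha}\Big\rceil\Big\}\Big\}.
\]
Then $1\le a_t\le s_t$ and $a_t\le g_t\le a_t+s_t$. Using $a_t\le s_t/\beta+1$ and $1/\kappa\le2$, we get
\[
g_t\le\frac{s_t}{\kappa}+2\le\frac{n_{t-1}}{\kappa d}+4,
\]
which is \eqref{eq:slow}. Include instances $z_1,\dots,z_d$ and $x_t,y_t$ with
\[
S(z_j)=\{i\in[N]:i\equiv j \ (\mathrm{mod}\ d)\},\quad
S(x_t)=(n_{t-1}-a_t,\,n_{t-1}],\quad
S(y_t)=(n_t,\,n_{t-1}-a_t].
\]
The $z_j$ form a teaching set. Let $\xi(x_t)=\{y_t\}$. The learner asks $x_t$ when $[n_{t-1}]$ remains, and acts as GBS on any other version space. The run then follows the sequence $(n_t)$.

Suppose that $[n_{t-1}]$ remains, and put $v=n_{t-1}+1$. Since $(s_t)$ is nonincreasing, every instance has count at most $s_t$. Also $s_t\le v/2$, as $d\ge2$. Thus
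\[
u(x_t)=\frac2v\,a_t(v-a_t)\ge\frac1\beta\cdot\frac2v\,s_t(v-s_t)\ge\frac1\beta\max_xu(x),
\]
so the learner is $\beta$-greedy. Finally, no gain exceeds $\min\{n_{t-1},a_t+s_t\}\le\alpha g_t$, so the problem is $\alpha$-bounded.
\end{proof}

\section{Proof of Theorem~\ref{thm:threshold}}

\begin{proof}[Proof of part (i)]
Let $L=\lceil\max\{\alpha,3,1/\varepsilon\}\rceil$. The teacher simulates all admissible runs of at most $L$ rounds, which takes polynomial time. If one of them finishes, the teacher follows a shortest one and is optimal.

Otherwise $T^\xi>L$, and the teacher is greedy. By \eqref{eq:bench}, Theorem~\ref{thm:upper} applies with $d=2T^\xi$. We have $\kappa d\ge T^\xi>L$ and $d-1\ge1/\varepsilon$. Hence $\Lambda=\kappa d$ and $\Lambda^+\le K:=(1+\varepsilon)\kappa d$. Since $K\ge3$ and $|\cH|\ge3$, the number of rounds is at most $\Phi(K,N)\le K\ln|\cH|$, as claimed.
\end{proof}

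Both of our reductions start from the following NP-complete problem \citep{karp}. Given a graph with $p$ vertices and $m\ge1$ edges, and an integer $\ell$ with $2\le\ell\le p$, decide whether the graph has an independent set of size $\ell$. In both, the learner first goes through the edges, and the teacher must eliminate the hypotheses attached to one endpoint of each edge. A useful query then becomes the learner's first choice exactly when at least $\ell$ vertices have survived.

\begin{proof}[Proof of part (ii)]
We may assume that $\beta$ is finite. Indeed, $\kappa\to\alpha$ as $\beta\to\infty$, so the infinite case follows from a large finite $\beta$ and a smaller $\varepsilon$.

\medskip\noindent\textbf{Parameters.}
Fix an integer $r\ge4$, to be chosen at the end, and set
\[
d=2r(p+m),\qquad M=d^{\,r},\qquad Z=2M/d,\qquad \omega=\lfloor\beta\rfloor+1 .
\]
Implied constants may depend on $\alpha$, $\beta$ and $r$. Graphs of bounded size can be decided directly, so we assume that $d$ is sufficiently large. Let $n_0=M$. As long as $n_{t-1}\ge d^3$, define
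\[
s_t=\Big\lceil\frac{n_{t-1}}d\Big\rceil+\omega(\ell-1),\quad
a_t=\Big\lfloor\frac{s_t}\beta\Big\rfloor+1,\quad
g_t=\max\Big\{a_t,\Big\lceil\frac{a_t+s_t}\alpha\Big\rceil\Big\},\quad
n_t=n_{t-1}-g_t .
\]
Let $\tau$ be the number of steps. Since $n_{t-1}/d\ge d^2$ and $\omega\ell=\bigO(d)$,
\[
g_t=\frac{s_t}{\kappa}+\bigO(1)=\big(1+\bigO(1/d)\big)\frac{n_{t-1}}{\kappa d}.
\]
In particular, $g_t\le n_{t-1}/2$ and $\ln(n_{t-1}/n_t)=(1+\bigO(1/d))/(\kappa d)$. As $n_\tau<d^3$, this gives
\begin{equation}\label{eq:tau}
\tau\ge\big(1-\bigO(1/d)\big)\,\kappa d\,(r-3)\ln d .
\end{equation}
Also $g_t=\Omega(d^2)$, so $s_t-s_{t+1}=\Omega(d)$ for $t<\tau$. Together with the definitions, this yields
\begin{equation}\label{eq:order}
s_t<\beta a_t\le s_t+\beta,\qquad 0\le g_t-a_t\le s_t,\qquad s_{t+1}+\beta\le s_t\quad(t<\tau).
\end{equation}

\medskip\noindent\textbf{Construction.}
We use the conventions of Appendix~\ref{app:lower}. The set $U$ is the disjoint union of the following sets:
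\begin{itemize}
\item the set $[M]$, which is divided into \emph{columns} $C_j=\{i\in[M]:i\equiv j\ (\mathrm{mod}\ d)\}$, $j\in[d]$;
\item a set $D_w$ of size $\omega$ for each vertex $w$;
\item sets $A_i$ and $A_i'$ of sizes $(m-i+2)Z$ and $(m-i+1)Z$ for each edge $i\in[m]$.
\end{itemize}
The instances, besides $o$ and the private ones, are as follows:
\begin{itemize}
\item $z_1$ covers $C_1\cup\bigcup_wD_w$, and $z_j$ covers $C_j$ for $2\le j\le d$;
\item $x_t$ covers $(n_{t-1}-a_t,n_{t-1}]$, and $y_t$ covers $(n_t,n_{t-1}-a_t]$, for $t\in[\tau]$;
\item $e_i$ covers $A_i$, and $e_{i,w}$ covers $A_i'\cup D_w$ for each endpoint $w$ of edge $i$.
\end{itemize}
Let $\xi(e_i)$ consist of the two instances $e_{i,w}$, let $\xi(x_t)=\{y_t\}$, and let $\xi(x)=\cX$ for all other $x$. The learner is weighted GBS, with weight $\beta$ on the $x_t$ and weight $1$ elsewhere. The construction takes polynomial time, and
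\[
|\cH|=1+M+\omega p+m(m+2)Z\le d^{\,r+1}.
\]

Call $\phi(x)s(x)$ the \emph{weighted count} of $x$. It is at least the count and at least the learner's score $\phi(x)b(x)$. It equals the score if $x$ covers at most half of the version space. By \eqref{eq:order} and $\beta<\omega$, at all times
\begin{equation}\label{eq:blocks}
\text{each $x_t$ and $y_t$ has weighted count at most } s_1+\beta<M/d+\omega\ell .
\end{equation}
Thus every instance other than the $e_i$ and $e_{i,w}$ has weighted count at most $M/d+\omega p<Z$.

\medskip\noindent\textbf{The first $m$ rounds.}
We show by induction that, under any teacher, the query in round $i\le m$ is $e_i$. At that time $e_i$ has count $(m-i+2)Z\le M$. This is also its balance, because all of $[M]$ remains. The two instances $e_{i,w}$ have counts in $[(m-i+1)Z,\,(m-i+2)Z)$. Every other instance has weighted count at most $(m-i+1)Z$. So the learner asks $e_i$, and the round removes $A_i$ and $A_i'$. The same counts show that $\xi(e_i)$ contains an example of maximum gain over $\cX$.

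Say that a vertex $w$ \emph{survives} if $D_w$ remains after round $m$, and let $J$ be the number of survivors. The survivors form an independent set. Conversely, the teacher can make all vertices of any given independent set survive, by always choosing an endpoint outside it.

\medskip\noindent\textbf{If $J<\ell$, at least $\tau$ more rounds are needed.}
We show by induction that round $m+t$, for $t\in[\tau]$, starts with the wrong hypotheses $[n_{t-1}]$ and the surviving sets $D_w$, and that its query is $x_t$. In that state $x_t$ has score $\beta a_t>s_t$, since $a_t\le n_{t-1}/2$. Every other instance has weighted count at most $s_t$. For the $z_j$ this follows from $J\le\ell-1$. For $y_t$ and the later $x_{t'},y_{t'}$ it follows from \eqref{eq:order}. The earlier $x_{t'},y_{t'}$ have count zero, and all remaining instances have weight $1$ and count at most $\omega$.

So the learner asks $x_t$, the teacher must give $y_t$, and the induction continues. The gain is $g_t$, and no gain exceeds $a_t+s_t\le\alpha g_t$. After round $m+\tau$, all $e_i$ and $x_t$ have count zero and are never asked again. All later rounds are therefore unconstrained.

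\medskip\noindent\textbf{If $J\ge\ell$, the greedy continuation takes $d/2$ rounds.}
Now $z_1$ has count and balance $M/d+\omega J\ge M/d+\omega\ell$. By \eqref{eq:blocks}, it is the unique query of maximum score. Its label removes $C_1$ and all the sets $D_w$.

An interval of length $\lambda$ has at most $(1-1/d)\lambda+1$ elements outside $C_1$. From now on, each $x_t$ and $y_t$ therefore has weighted count at most
\[
(1-1/d)(M/d+\omega\ell)+\beta<M/d,
\]
where we used $M/d^2\ge d^2>\omega\ell+\beta$. An unused instance $z_j$ has count $M/d$, and it has balance $M/d$ as long as at least two columns remain. All other instances have count at most $1$. Hence the greedy teacher, who is unconstrained after a query $z_j$, always gives an unused $z_{j'}$. Since $d$ is even, the learner always faces at least two columns, and it also asks an unused $z_j$. The run ends after $d/2$ rounds, all of them unconstrained.

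\medskip\noindent\textbf{The gap.}
The three steps above describe every greedy run, and they show that the problem is $\alpha$-bounded. They did not use any tie-breaking rule. If the graph has an independent set of size $\ell$, then $T^\xi\le m+d/2\le(1+1/r)d/2$. Otherwise $T^\xi\ge\tau$. By \eqref{eq:tau} and $\ln|\cH|\le(r+1)\ln d$, the ratio of these two bounds is at least
\[
\big(1-\bigO(1/d)\big)\,\frac{r(r-3)}{(r+1)^2}\cdot2\kappa\ln|\cH| .
\]
For a large enough constant $r$ and all large $d$, this exceeds $(1-\varepsilon)\,2\kappa\ln|\cH|$.
\end{proof}

\section{Proof of Theorem~\ref{thm:gbs}}

\begin{proof}
With $\beta=1$ and $d=\TD$ we have $\Lambda^+\le K$, so part~(i) follows from Theorem~\ref{thm:upper}.

For part~(ii), consider a round that takes a version space $H$ of size $v$ to one of size $v'$. Let $W(x)=\sum_{h\in H}h(x)$. GBS minimizes $|W|$, and $v'\le(v+|W(\xq)|)/2$. We claim that
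\begin{equation}\label{eq:contract}
v'\le\max\{(v+k)/2,\ \eta v\}.
\end{equation}
This is clear if $|W(\xq)|\le k$. Otherwise $|W(x)|>k$ for all $x$. The values of $W$ at adjacent instances differ by at most $2k$, so connectivity forces $W$ to have constant sign. By symmetry, assume that it is positive.

If $P$ attains the minimum in the definition of $c^\star$, then $W(\xq)\le\sum_xP(x)W(x)\le c^\star v$. Hence $v'\le(1+c^\star)v/2$. If $\xi$ is label-flipping, take $x'\in\xi(\xq)$ with $\hstar(x')\ne\hstar(\xq)$. One of $\xq$ and $x'$ has true label $-1$, and fewer than $v/2$ hypotheses in $H$ agree with that label. The greedy example is at least as good as $x'$, so $v'<v/2$. This proves \eqref{eq:contract}.

Since $1/2\le\eta<1$, inequality \eqref{eq:contract} gives $\max\{v'-k,0\}\le\eta\max\{v-k,0\}$. Thus $|H_t|\le k+\eta^t|\cH|$, which is at most $2k$ once $t\ge\ln(|\cH|/k)/\ln(1/\eta)$. By Lemmas~\ref{lem:round} and~\ref{lem:charge}, at most $\Phi(K,2k)$ rounds follow.
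\end{proof}

\section{Proofs of Theorem~\ref{thm:hard} and Remark~\ref{rmk:hurt}}

Take a graph with $p$ vertices and $m\ge1$ edges, and integers $\ell$ and $M$ with $2\le\ell\le p\le M$. We again use the conventions of Appendix~\ref{app:lower}. The set $U$ is the disjoint union of the following sets, each covered by its own instance:
\begin{itemize}
\item for each vertex $w$, a set $D_w=S(y_w)$ of size $2$;
\item for each edge $i$, a set $A_i=S(e_i)$ of size $2p+2$;
\item for each $j\in[M]$, a set $B_j=S(x_j)$ of size $2\ell$.
\end{itemize}
Two more instances are given by $S(z)=\bigcup_iA_i\cup\bigcup_jB_j$ and $S(z')=U$, so $\TD=1$. For an edge $i$ with endpoints $w,w'$, let $\xi(e_i)=\{y_w,y_{w'}\}$. All other queries have $\xi(x)=\{o\}$. We have
\begin{equation}\label{eq:size}
|\cH|=1+2p+m(2p+2)+2\ell M .
\end{equation}

\begin{lemma}\label{lem:gadget}
With any teacher, or with none, the first $m$ queries of GBS are the $e_i$ in some order. Let $J$ be the number of sets $D_w$ that remain after these rounds. If $J\ge\ell$, the run has at most $m+1+2p$ rounds. If $J<\ell$, it has at least $M$ rounds.
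\end{lemma}

\begin{proof}
While all $B_j$ remain, an unasked $e_i$ has balance $2p+2$, because $2\ell M\ge2p+2$. The instance $z$ has balance at most $2p+1$, since it fails to cover only $\hstar$ and the sets $D_w$. Each $x_j$ has balance at most $2\ell\le2p$, and every other instance has balance at most $2$. This proves the first claim. After these $m$ rounds, $z$ has balance $\min\{2\ell M,2J+1\}$.

If $J\ge\ell$, this exceeds $2\ell$, so GBS asks $z$. At most $2p$ wrong hypotheses are left, and each further round removes at least one.

If $J<\ell$, then from now on every instance other than the $x_j$ has balance at most $2\ell-1$. As long as at least two sets $B_j$ remain, the corresponding $x_j$ have balance $2\ell$. So GBS asks one of them, and the round removes only that set. The run has at least $m+M-1\ge M$ rounds.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:hard}]
Let $\sigma=p+m\ge3$, $r=\lceil3/\varepsilon\rceil$ and $M=\sigma^r$. By \eqref{eq:size},
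\[
\sigma^r\le|\cH|\le2\sigma^2+2\sigma^{r+1}\le\sigma^{r+3},
\]
and the construction takes polynomial time. A teacher must name one endpoint of each edge, so the largest attainable $J$ is the size of a maximum independent set. If this size is at least $\ell$, Lemma~\ref{lem:gadget} gives $T^\xi\le m+1+2p\le\sigma^2\le|\cH|^\varepsilon$. Otherwise it gives $T^\xi\ge\sigma^r\ge|\cH|^{r/(r+3)}\ge|\cH|^{1-\varepsilon}$.
\end{proof}

\begin{proof}[Proof of Remark~\ref{rmk:hurt}]
Take the path on three vertices and $\ell=2$. Then $|\cH|=4M+23$ by \eqref{eq:size}, and $m+1+2p=9$. Without a teacher, $J=3$. A teacher who names the middle vertex for both edges obtains $J=2$. The greedy teacher removes a new set $D_w$ in each of the first two rounds, because the leaf of the current edge is always still available. It therefore obtains $J=1$. Lemma~\ref{lem:gadget} now gives all three claims.
\end{proof}

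\end{document}
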